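# A Convexity Dichotomy for Navigation POMDPs with Neural Perception

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a neuro-symbolic partially observable Markov decision process (NS-POMDP), an agent sees a continuous environment only through a classifier. We ask which classifiers permit efficient synthesis of near-optimal strategies. We consider navigation models, in which actions translate the state within a box of fixed dimension, subject to Gaussian noise. The size $N$ of an instance bounds its description, horizon, inverse accuracy and inverse noise level.

Fix a ReLU classifier for which distinct regions of the same class do not touch, as holds for generic output biases. If all its decision regions are convex, point-based value iteration finds a near-optimal strategy in time $N^{\operatorname{polylog}N}$, and polynomial time is impossible under the exponential time hypothesis. If any region is not convex, the problem is PSPACE-complete. For every fixed ReLU classifier, showing the agent the network's activation pattern makes the problem quasi-polynomial. The algorithm rests on a structure theorem: with convex regions, the beliefs arising under any strategy are, on average, close to piecewise polynomials with polylogarithmically many coefficients.

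**Keywords:** neuro-symbolic systems, continuous-state POMDPs, neural perception, point-based value iteration, computational complexity

## 1. Introduction

Autonomous systems often pair a neural network, which classifies what the system senses, with a symbolic controller that acts on the result. Yan, Santos, Norman, Parker and Kwiatkowska [1] formalised this architecture as the *neuro-symbolic POMDP* (NS-POMDP). They used the polyhedral decision regions of ReLU networks to run point-based value iteration on the continuous state space. Their algorithm terminates with a near-optimal strategy, but they give no bound on its running time, and their experiments concern small systems.

Whether such methods can scale is not settled by general POMDP theory. Finite-horizon planning is PSPACE-hard [2]. Quasi-polynomial algorithms exist when a single observation carries substantial information about the exact state [3, 4], which fails for a classifier that gives a whole region one label. Point-based methods are also efficient when a small set of beliefs covering those of an optimal strategy is available [5], but such a set must first be shown to exist and then be found.

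In this paper, we determine when this can be done for *navigation* NS-POMDPs. These follow the car parking example of [1], with Gaussian noise in place of finitely branching noise. The agent's symbolic component and its piecewise constant rewards are unrestricted. For a fixed generic classifier, the answer depends only on whether its decision regions are convex.

A convex region can only trim a belief from the outside. Noise then smooths each cut at a scale that grows with its age, so fine detail survives only near the edge of the belief. A non-convex region, however slight the defect, lets the agent remove many small pieces of the belief independently. The belief can then serve as a memory in which to run a hard computation.

**Contributions.** For navigation NS-POMDPs of fixed dimension $d$ and size $N$, we prove the following.

1. Suppose decision regions are convex, have facet normals from a fixed set, and are a fixed distance apart when they share a label. Then beliefs are, on average, close to one of polynomially many explicit linear spaces of dimension $O(\log^{2d}N)$.
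2. Under the same assumption, point-based value iteration computes a near-optimal strategy in time $N^{O(\log^{2d}N)}$. The strategy uses polylogarithmically many bits of memory.
3. Every fixed polyhedral classifier with a non-convex decision region makes planning PSPACE-complete.
4. Under the exponential time hypothesis, no fixed polyhedral classifier admits planning in time $N^{o(\log N)}$.
5. For any fixed ReLU classifier, a strategy that also reads the activation pattern, and nearly matches the best strategy that reads only the class, can be computed in quasi-polynomial time.

**Structure of the paper.** Section 2 fixes terminology. Section 3 defines the model and states the dichotomy. Section 4 gives the structure theorem for beliefs, Section 5 the algorithm and Section 6 the lower bounds. Sections 7 and 8 discuss related work and open questions. Proofs are in the appendices.

## 2. Background

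**Notation.** We write $|x|$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis. Throughout, $d$ is fixed and $S_E=[0,1]^d$.

**Polyhedral functions.** A finite set of rational hyperplanes, including those bounding $S_E$, cuts $S_E$ into open *chambers*. A function on $S_E$ is *polyhedral* if it is constant on the chambers of such an arrangement. It is described by listing the hyperplanes and its value on each chamber.

**Neural networks.** A *ReLU classifier* returns the class with the largest output of a feed-forward ReLU network with rational weights, breaking ties by a fixed order. It is polyhedral. Its *activation pattern* at $x$ is the set of hidden neurons with positive input.

**Hard problems.** The exponential time hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [6].

In *stochastic satisfiability*, the variables of a CNF formula are set in a given order, some by a player and the others by fair coins. It is PSPACE-hard to distinguish formulas that the player can satisfy with probability $1$ from those satisfiable with probability at most $1/2$. This follows by encoding the verifier of Shamir's public-coin protocol [7] as a formula; see also [8]. With $m$ clauses, the best expected fraction of satisfied clauses is then either $1$ or at most $1-1/(2m)$.

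## 3. Navigation NS-POMDPs

**Definition 1 (Decision regions).** Let $f:S_E\to\mathit{Per}$ be polyhedral. For a percept $c$, let $O_c$ be the interior of the closure of the union of the chambers labelled $c$. The connected components of $O_c$ are the *decision regions* of $c$. We call $f$ *separated* if distinct decision regions of the same percept have disjoint closures.

The sets $O_c$ and $f^{-1}(c)$ differ by a null set. Separation is automatic when each percept has one region. It also holds generically, in the spirit of the transversality results of [9].

**Lemma 1 (Generic separation).** *Fix all parameters of a ReLU classifier except its output biases. The classifier is separated for every bias vector outside a finite union of hyperplanes.*

The agent in the next definition is that of [1].

**Definition 2 (Navigation NS-POMDP).** The model consists of:

- finite sets of local states $\mathit{Loc}$, percepts $\mathit{Per}$ and actions $\mathit{Act}$, with agent states $S_A=\mathit{Loc}\times\mathit{Per}$;
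- nonempty sets $\Delta_A(s_A)$ of available actions, and distributions $\delta_A(s_A,a)$ over the next local state;
- polyhedral perception functions $\mathit{obs}_A(\mathit{loc},\cdot):S_E\to\mathit{Per}$;
- polyhedral rewards $R(s_A,\cdot,a):S_E\to[-1,1]$;
- a displacement $m_a\in\mathbb Q^d$ and a noise level $\sigma_a\in(0,1]$ for each action;
- an initial local state and an initial box $B_0\subseteq S_E$.

All data are rational. The environment state $X_0$ is uniform on $B_0$, and
$$X_{t+1}=X_t+m_{a_t}+\sigma_{a_t}\xi_{t+1},$$
where the $\xi_t$ are independent standard Gaussian vectors. The run stops if this state leaves $S_E$. Otherwise the agent observes $s_A^t=(\mathit{loc}_t,\mathit{obs}_A(\mathit{loc}_t,X_t))$.

**Strategies and values.** A strategy chooses actions from past agent states and actions. Given a horizon $H$ and $\beta\in(0,1]$, its value is
$$\mathbb E\sum_{t<H}\beta^tR(s_A^t,X_t,a_t).$$
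The optimum $V^\star$ is attained by a deterministic strategy, and we consider only these. A finite-memory strategy chooses its action and updates its memory using only that memory and the current agent state.

**The planning problem.** An instance consists of a model, $H$, $\beta$ and an accuracy $\varepsilon$. It has *size at most* $N$, for an integer $N\ge2$, if $N$ bounds its description length, $H$, $1/\varepsilon$, every $1/\sigma_a$ and the inverse side lengths of $B_0$.

For fixed $f$, the problem $\mathrm{Plan}(f)$ asks for $V^\star$ to within $\varepsilon$ when $\mathit{obs}_A(\mathit{loc},\cdot)=f$ for all $\mathit{loc}$. We call it PSPACE-complete if it is PSPACE-hard and solvable in polynomial space.

**Theorem 1 (Dichotomy).** *Fix a separated polyhedral function $f$.*

1. *If every decision region is convex, then $\mathrm{Plan}(f)$ can be solved, and an $\varepsilon$-optimal strategy with $O(\log^{2d+1}N)$ bits of memory computed, in time $N^{O(\log^{2d}N)}$. Under ETH, it cannot be solved in time $N^{o(\log N)}$.*
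2. *Otherwise, $\mathrm{Plan}(f)$ is PSPACE-complete, and on some instances every $\varepsilon$-optimal strategy needs $N^{\Omega(1)}$ bits of memory.*

*The implied constants depend on $f$ and $d$.*

This combines Theorems 3, 4 and 5 below.

For a ReLU classifier $f$, let $f^+$ report both the class and the activation pattern. Each fibre of $f^+$ is defined by linear inequalities. Hence $f^+$ is separated and has convex regions. Since an agent may ignore the pattern, we obtain the following.

**Corollary 1 (Activation patterns).** *Fix any ReLU classifier $f$. Given an instance of $\mathrm{Plan}(f)$ with optimum $V^\star$, one can compute in time $N^{O(\log^{2d}N)}$ a strategy that observes $f^+$ and has value at least $V^\star-\varepsilon$.*

**Example 1.** A vehicle in $[0,1]^2$ receives a warning when
$$\mathrm{ReLU}(x_1-\tfrac12)+\mathrm{ReLU}(x_2-\tfrac12)>\tfrac14 .$$
Both classes are connected and the warning region is not convex, so planning is PSPACE-complete. If the vehicle also learns which of the two neurons are active, planning takes quasi-polynomial time. ∎

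**Remark 1.** All results also hold for the infinite-horizon discounted objective of [1], with $1/(1-\beta)$ replacing $H$ in the size. For the upper bounds, truncate after $O(N\log N)$ steps. In our lower bounds the local state counts steps, so we can take $\beta=1-1/(2H)$ and multiply the reward at time $t$ by $\beta^{H-t}$.

## 4. Piecewise Polynomial Beliefs

The upper bound allows the perception functions to be part of the input and to depend on the local state. Fix $g\in(0,1]$ and a finite set $U$ of nonzero rational vectors of norm at most $1$ that contains every $\pm e_i$. A *$U$-polytope* is a set $\{x:u\cdot x\le o_u\text{ for all }u\in U\}$.

**Assumption 1 (Convex perception).** *For each local state, the preimage of each percept is, up to a null set, a finite union of $U$-polytopes at pairwise distance greater than $g$.*

Any fixed separated $f$ with convex regions satisfies this for some $U$ and $g$. So do rectangular grids with arbitrarily many distinctly labelled cells. In Sections 4 and 5, constants may depend on $d$, $U$ and $g$.

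### 4.1. Backward Representation

Fix a strategy and a time $1\le t\le H$. For a history $h=(s_A^0,a_0,\dots,s_A^{t-1},a_{t-1})$, let $p_h$ be the density on $S_E$ of the event that $h$ occurs and $X_t=y$. Restricting $p_h$ to the next percept and normalising gives the agent's belief.

We index the past by its age $s=1,\dots,t$. Put $\sigma_s=\sigma_{a_{t-s}}$ and $\nu_s=\sigma_1^2+\dots+\sigma_s^2$, with $\nu_0=0$. Take the union of polytopes for the percept seen at time $t-s$, and intersect it with $B_0$ if $s=t$. Let $K_s$ be its translate by $m_{a_{t-s}}+\dots+m_{a_{t-1}}$.

Let $W$ be a random walk from $W_0=0$ with independent increments $\mathcal N(0,\sigma_s^2I)$. For paths $w=(w_s)$, define
$$F(w)=\prod_{s=1}^t\mathbf 1_{K_s}(w_s),\qquad T_\lambda=\{w:|w_s|\le\lambda\sqrt{\nu_s}\text{ for all }s\}.$$

**Lemma 2 (Backward representation).** *There are constants $\omega_h\ge0$ such that $p_h(y)=\omega_h\,\mathbb E[F(y+W)]$. The functions $p_h^-(y)=\omega_h\,\mathbb E[F(y+W)\mathbf 1_{T_\lambda}(W)]$ satisfy*
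$$\sum_h\|p_h-p_h^-\|_1\le4dN^2e^{-3\lambda^2/(8d)}.$$

### 4.2. Graded Partitions

We use cells that shrink geometrically towards the facets of a polytope, as in $hp$ finite elements [10].

Let the integer $\kappa\ge1$ bound the norms of the dual vectors of every basis contained in $U$, and put $\theta=1/(8d\kappa)$. Fix a rational $\rho\in(0,g/3]$, and increase $N$ if necessary so that $1/N\le\rho$. Define
$$r(\ell)=\min\{\rho,\max\{\ell,1/N\}\},\qquad \ell_0=0,\qquad \ell_{j+1}=\ell_j+\theta\,r(\ell_j).$$
We stop this sequence once it exceeds $3d$, which takes $O(\log N)$ steps.

**Definition 3 (Graded partition).** Fix a division of $S_E$ into a constant number of equal cubes of diameter at most $\rho$. For each cube and each $u\in U$, choose an offset $\mu_u\in[-2d,2d]\cap\frac1N\mathbb Z$. Cut the cube by all hyperplanes $\mu_u-u\cdot y=\ell_j$. The resulting open cells form a *graded partition*.

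There are $N^{O(1)}$ graded partitions. Each is formed by $O(\log N)$ hyperplanes, so it has $O(\log^dN)$ cells.

**Lemma 3 (Local approximation).** *Under Assumption 1, for every history $h$ and integer $\lambda\ge1$, there are a graded partition and a function $q_h$, polynomial of degree at most $48\lambda^2$ on each cell, such that almost everywhere*
$$|p_h-q_h|\le(p_h-p_h^-)+e^{-\lambda^2}p_h .$$

This is the central step. Within one cell, we deform a path ending at one point into a path ending at another, without changing any observation. The deformation must be completed quickly in directions where a facet is near, and can be completed slowly in the others. All dependence on the endpoint is then carried by a Gaussian likelihood ratio, which has a short Taylor expansion.

Taking $\lambda$ to be a large multiple of $\sqrt{\log N}$ and summing over $h$ gives the structure theorem.

**Theorem 2 (Belief compression).** *Suppose Assumption 1 holds, and fix $A>0$. For every strategy and $1\le t\le H$, there are functions $q_h$, each piecewise polynomial of degree $O(\log N)$ on a graded partition, with*
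$$\sum_h\|p_h-q_h\|_1\le N^{-A}.$$

For each partition, these functions form a linear space of dimension $O(\log^{2d}N)$. The spaces do not depend on the strategy, the rewards or the agent's transition function.

## 5. Point-Based Value Iteration

### 5.1. Belief Points

We store functions on a grid with polynomially many cubes. This alone does not help with planning, since covering all distributions on the grid takes exponentially many points.

**Lemma 4 (Grid model).** *Fix $A>0$ and let $\eta=N^{-A}$. From any instance, one can build in polynomial time a finite model whose environment states are the cubes of a uniform grid. Under every strategy, the two models can be coupled so that, with probability at least $1-\eta$, up to time $H$ they have the same agent states, actions, rewards and stopping time, and the finite state is the cube containing $X_t$.*

Let $\hat p_h$ be the analogue of $p_h$ in the grid model. For the empty history, it is the initial distribution $b_0$.

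**Lemma 5 (Belief points).** *Under Assumption 1, one can construct in time $N^{O(\log^{2d}N)}$ a set $\mathcal B\ni b_0$ of grid vectors such that, for every strategy and $t<H$,*
$$\sum_h\ \min_{b\in\mathcal B,\ w\ge0}\|\hat p_h-wb\|_1\le5\eta .$$

The vectors in $\mathcal B$ may have negative entries. This does not affect the backups below.

### 5.2. The Algorithm

Let $P_a$ be the grid transition matrix. For an agent state $s$, let $b|_s$ be $b$ set to zero on cubes whose percept is incompatible with $s$. Given sets $\Gamma_{t+1}(s')$, let $\mathcal A_t(s)$ consist of the vectors
$$\alpha=R(s,\cdot,a)+\beta\sum_{s'=(\mathit{loc}',\mathit{per}')}\delta_A(s,a)(\mathit{loc}')\,P_a\big(\alpha_{s'}|_{s'}\big),$$
where $a\in\Delta_A(s)$ and $\alpha_{s'}\in\Gamma_{t+1}(s')$. We apply the usual point-based backup [12].

**Algorithm 1 (Point-based value iteration on graded partitions).**

1. Build the grid model and $\mathcal B$ with $\eta=N^{-7}$. Set $\Gamma_H(s)=\{0\}$ for all $s$.
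2. For $t=H-1,\dots,0$, each $s\in S_A$ and each $b\in\mathcal B$, add to $\Gamma_t(s)$ a maximiser of $\langle\alpha,b|_s\rangle$ over $\mathcal A_t(s)$. Record its action and its successors $\alpha_{s'}$.
3. Return the strategy that starts from the vector computed for $b_0$ and the observed initial agent state, and then follows the recorded choices. Return also its value in the grid model.

**Theorem 3 (Quasi-polynomial synthesis).** *Under Assumption 1, Algorithm 1 runs in time $N^{O(\log^{2d}N)}$. It returns $V^\star$ to within $\varepsilon$, and an $\varepsilon$-optimal strategy for the continuous model that uses $O(\log^{2d+1}N)$ bits of memory.*

## 6. Lower Bounds

### 6.1. Non-Convex Regions

Every non-convex region contains long rows of small balls in which a single ball falls outside the region.

**Lemma 6 (Non-convexity).** *Suppose that a decision region of the percept $c$ is not convex. Then there are a percept $c'\ne c$, rational vectors $p,e,v$ and rationals $\gamma,\delta_0>0$ with the following property. For every $\delta>0$ and integer $j$ with $(|j|+1)\delta\le\delta_0$, the ball of radius $\gamma\delta$ about $p+\delta(e+jv)$ lies in $O_c$ if $j\ne0$, and in $O_{c'}$ if $j=0$.*

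By moving along $v$ and observing $c$, the agent can delete any chosen ball from its belief while keeping the others. We use one ball for each literal of a formula.

**Theorem 4 (PSPACE-completeness).** *If a polyhedral $f$ has a non-convex decision region, then $\mathrm{Plan}(f)$ is PSPACE-complete. On some instances, every $\varepsilon$-optimal strategy needs $N^{\Omega(1)}$ bits of memory.*

The reduction does not use separation, and it also works without noise.

### 6.2. Polynomial Time Is Not Attainable

The logarithmically many scales in a graded partition reflect a real obstacle. Near a single flat wall, each scale can store a number with $\Theta(\log N)$ bits.

To state this, let $\sigma_j=2^{-k}10^{-4j}$ for $1\le j\le k+1$. The intervals $I_j=[\sigma_{j+1}/100,\,100\sigma_{j+1})$, for $1\le j\le k$, are disjoint. Consider the real walk $Y_j=Y_{j-1}+\sigma_j\xi_j$, started from Lebesgue measure on $[0,\infty)$. For $\vartheta\in\mathbb R^k$, let $G_i(\vartheta)$ be the measure of the paths with $Y_j\ge\vartheta_j$ for $1\le j\le k$ and $Y_{k+1}\in I_i$.

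**Lemma 7 (Storage at a wall).** *The second derivatives of $G:\mathbb R^k\to\mathbb R^k$ are bounded by $2^{O(k)}$. Its Jacobian at $0$ has an inverse of norm $2^{O(k)}$.*

**Theorem 5 (Superpolynomial lower bound).** *Under ETH, there is no polyhedral $f$ for which $\mathrm{Plan}(f)$ can be solved in time $N^{o(\log N)}$.*

Finally, some regularity of the noise is needed for any dichotomy of this kind. Arbitrary finitely branching noise, as allowed in [1], is hard whatever the classifier.

**Proposition 1 (Finite branching).** *If Gaussian noise is replaced by action-dependent noise with two outcomes, then planning is PSPACE-hard for every polyhedral $f$.*

## 7. Related work

Point-based value iteration [12] was extended to continuous states using Gaussian mixtures [14], and to neural perception using polyhedral $\alpha$-functions [1]. Our polynomial pieces extend the region-based beliefs of [1], which have degree zero. Recent work gives abstract error bounds for approximate filters with partition-based observations [16], and near-optimal finite models for partially observed diffusions [17]. These results concern convergence rather than subexponential running time.

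Roy, Gordon and Thrun [15] found empirically that the beliefs of navigating robots are highly compressible. Hsu, Lee and Rong [5] showed that a given cover of the optimally reachable beliefs suffices for efficient planning. The proof of Theorem 3 is an averaged form of their argument. The new ingredient is Theorem 2, which supplies an explicit cover.

Other efficient algorithms assume that each observation has few possible source states [18], that observations distinguish distributions [3], or that the state can be decoded with constant probability [4]. All three conditions fail on fine grids here. Finite-window methods [19] rely on the filter forgetting quickly, whereas at noise level $1/N$ an observation can remain relevant for the whole horizon. Golowich, Moitra and Rohatgi [3] ask for natural tractable classes with fewer observations than states, and Theorem 3 provides one. They also prove a quasi-polynomial ETH lower bound for their own class, by a different construction.

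Testing a random clause to obtain hardness of approximation follows [8]. To our knowledge, the complexity of planning has not previously been classified by the geometry of a fixed classifier.

## 8. Conclusions

For navigation with Gaussian noise and a fixed separated classifier, convexity of the decision regions determines whether planning is quasi-polynomial or PSPACE-complete. This bears on the design of neuro-symbolic interfaces: a ReLU network already computes, in its activation pattern, information that removes the hardness.

The results are asymptotic. The constants deteriorate when facets are nearly parallel, and we have not implemented Algorithm 1. We leave open the exact power of $\log N$ and the non-generic case in which convex regions of the same class touch. We also do not treat unbounded undiscounted objectives, or dynamics beyond translations, such as the collision avoidance model of [1].

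## Appendix A. Proofs from Section 3

**Proof of Lemma 1.** Take a polyhedral complex on $S_E$, independent of the output biases, on whose cells all outputs are affine. Fix a class $c$, and refine the complex according to the order of the other outputs. The margin $M$, the output of $c$ minus the largest other output, is affine on each refined cell.

Each vertex is given by one of finitely many affine functions of the biases of the other classes. So the vanishing of $M$ at a vertex implies one of finitely many affine equations, in which the bias of $c$ has coefficient $1$. Exclude these hyperplanes for every $c$.

Suppose $M(p)=0$. The smallest cell containing $p$ then has a vertex $w$ with $M(w)>0$. Near $p$, small translations parallel to $w-p$ preserve every cell containing $p$, and change $M$ at the constant rate $M(w)$. It follows that $O_c=\{M>0\}\cap\operatorname{int}S_E$.

Moreover, for a small fixed $\tau>0$, all points of $O_c$ close enough to $p$ can be moved within $O_c$ into a convex neighbourhood of $p+\tau(w-p)$ on which $M>0$. Thus only one region of $c$ accumulates at $p$. The same is immediate when $M(p)>0$. □

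## Appendix B. Proofs from Section 4

**Proof of Lemma 2.** Put $Z_0=X_t$ and $Z_s=X_{t-s}+m_{a_{t-s}}+\dots+m_{a_{t-1}}$. The joint density of $h$ and $(Z_0,\dots,Z_t)$ is
$$\omega_h\prod_{s=1}^t\mathbf 1_{K_s}(z_s)\,\varphi_{\sigma_s}(z_s-z_{s-1}),$$
where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$. The constant $\omega_h$ is the product of the local transition probabilities divided by $\operatorname{vol}B_0$, or zero if $h$ is inconsistent with the strategy. Integrating out $z_1,\dots,z_t$ gives the first claim.

The sum in the second claim is at most the probability that, for some $s$, the last $s$ noise terms have a sum of norm greater than $\lambda\sqrt{\nu_s}$. In that case some signed coordinate $M$ of this sum exceeds $\lambda'\sqrt{\nu_s}$, where $\lambda'=\lambda/\sqrt d$.

Extend stopped runs arbitrarily. Each noise level is chosen before its noise is drawn, so $\mathbb E\exp(xM-x^2\nu_s/2)=1$ for every fixed $x$. Since $1/N\le\sqrt{\nu_s}\le\sqrt N$, one of at most $2N$ fixed values $x=\lambda'N2^{-j}$ has $x\sqrt{\nu_s}\in[\lambda'/2,\lambda']$. For this value, the exponent is at least $3\lambda'^2/8$. Apply Markov's inequality and a union bound over $s$, $x$ and the $2d$ signed coordinates. □

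**Proof of Lemma 3.** We work in one cube $C$ of Definition 3. Let $C^+$ be its closed $\rho$-neighbourhood. Since $C^+$ has diameter at most $g$, it meets at most one polytope of $K_s$. Hence there are numbers $o_{u,s}$ with
$$K_s\cap C^+=\{x\in C^+:u\cdot x\le o_{u,s}\text{ for all }u\in U\}.$$

*Offsets.* Call an age $s$ *recent* if $8\lambda\sqrt{\nu_s}<\rho$. Obtain $\mu_u$ by rounding
$$\min_{s\text{ recent}}\big(o_{u,s}+\lambda\sqrt{\nu_s}\big)$$
up to a multiple of $1/N$ and clipping it to $[-2d,2d]$. An empty minimum is $+\infty$. Call $\mu_u-u\cdot y$ the *$u$-slack* of $y$. Its sign is constant on each cell.

Suppose some $u$-slack is negative on a cell. Then $\mu_u<2d$, so $u\cdot y>o_{u,s}+\lambda\sqrt{\nu_s}$ for some recent $s$. For $W\in T_\lambda$, the point $y+W_s$ lies in $C^+\setminus K_s$. Thus $p_h^-=0$ on the cell, and we take $q_h=0$ there.

Now let $P$ be a cell on which all slacks are positive. Then every $\mu_u>-2d$. Since $\sqrt{\nu_s}\ge1/N$, we have
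$$o_{u,s}\ge\mu_u-2\lambda\sqrt{\nu_s}\qquad\text{for all recent }s. \tag{1}$$
If the $u$-slack on $P$ lies in $[\ell_j,\ell_{j+1}]$, put $r_u=r(\ell_j)$ and $\tau_u=(r_u/(8\lambda))^2$. Fix $y_0\in P$. For $y\in P$, write $z=y-y_0$, so that $|u\cdot z|\le\theta r_u$ for all $u$.

*The deformation.* Scan $U$ in order of nondecreasing $r_u$, keeping each vector that is independent of those already kept. This gives a basis $u_1,\dots,u_d$ with dual basis $u_1^*,\dots,u_d^*$. Write $r_i=r_{u_i}$ and $\tau_i=\tau_{u_i}$. Every $u$ is a combination of basis vectors scanned no later than it, so
$$u\cdot u_i^*\ne0\quad\Longrightarrow\quad\tau_i\le\tau_u. \tag{2}$$
Define the path
$$k_s=\sum_{i=1}^d(u_i\cdot z)\min\{\nu_s/\tau_i,1\}\,u_i^* .$$
We have $\theta\kappa r_i/\sqrt{\tau_i}=\lambda/d$ and $\min\{x,1\}\le\sqrt x$. Therefore $k\in T_\lambda$.

*The observations are unchanged.* We claim that
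$$F(y+W-k)=F(y_0+W)\qquad\text{for all }W\in T_{2\lambda}. \tag{3}$$
At age $s$, the two points differ by
$$z-k_s=\sum_i(u_i\cdot z)\max\{1-\nu_s/\tau_i,0\}\,u_i^* .$$
If $s$ is not recent, then $\nu_s\ge\tau_i$ for all $i$, and the points coincide.

If $s$ is recent, the points are within $3\lambda\sqrt{\nu_s}$ of $y$ and $y_0$ respectively, so both lie in $C^+$. It remains to compare them on each inequality $u\cdot x\le o_{u,s}$.

- If $\nu_s\ge\tau_u$, then $u\cdot(z-k_s)=0$ by (2). The points either both satisfy the inequality or both violate it.
- If $\nu_s<\tau_u$, then $r_u>8\lambda\sqrt{\nu_s}>1/N$. By the definition of $r$, the $u$-slack throughout $P$ is at least $r_u$. Both points therefore satisfy $u\cdot x\le\mu_u-5\lambda\sqrt{\nu_s}$, and hence satisfy the inequality by (1).

This proves (3).

*Change of measure.* Let
$$\tilde p(y)=\omega_h\,\mathbb E\big[F(y+W)\mathbf 1_{T_{2\lambda}}(W+k)\big].$$
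Since $k\in T_\lambda$, we have $p_h^-\le\tilde p\le p_h$. The Cameron–Martin formula [11], which here is a translation of a finite-dimensional Gaussian integral, together with (3) gives
$$\tilde p(y)=\omega_h\,\mathbb E\big[F(y_0+W)\mathbf 1_{T_{2\lambda}}(W)\,e^{L}\big],\qquad L=\sum_s\frac{\Delta k_s\cdot\Delta W_s}{\sigma_s^2}-\frac12\sum_s\frac{|\Delta k_s|^2}{\sigma_s^2}. \tag{4}$$
Here $\Delta$ denotes an increment. In (4), only $L$ depends on $y$, and it is a polynomial of degree at most two in $y$.

*Bounding the exponent.* Let $W(\tau)$ interpolate the points $(\nu_s,W_s)$ linearly, and be constant after $\nu_t$. The first sum in $L$ equals
$$\sum_i(u_i\cdot z)\,\frac{u_i^*\cdot W(\tau_i)}{\tau_i}.$$
On $T_{2\lambda}$, concavity of the square root gives $|W(\tau)|\le2\lambda\sqrt\tau$. So this sum has absolute value at most $2\lambda^2$.

The increments of $\min\{\nu_s/\tau_i,1\}$ lie in $[0,\sigma_s^2/\tau_i]$ and sum to at most $1$. By the triangle inequality,
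$$\Big(\sum_s|\Delta k_s|^2/\sigma_s^2\Big)^{1/2}\le\sum_i\theta\kappa r_i/\sqrt{\tau_i}=\lambda .$$
Hence $|L|\le\Lambda:=3\lambda^2$ on $T_{2\lambda}$.

*Taylor expansion.* Let $E(x)=\sum_{j<8\Lambda}x^j/j!$. For $|x|\le\Lambda$,
$$|e^x-E(x)|\le e^{2\Lambda}(e/8)^{8\Lambda}e^x\le e^{-\lambda^2}e^x .$$
Define $q_h$ on $P$ by replacing $e^L$ with $E(L)$ in (4). This is a polynomial of degree at most $48\lambda^2$, and $|q_h-\tilde p|\le e^{-\lambda^2}\tilde p$. Together with $p_h^-\le\tilde p\le p_h$, this proves the lemma. □

## Appendix C. Proofs from Section 5

**Proof of Lemma 4.** Use cubes of side $1/M$, and give each cube the percepts and rewards of its centre. From a cube, apply the continuous transition to its centre and record the cube reached. These probabilities are products of one-dimensional Gaussian integrals. Approximate them from below by rationals with a common denominator and total error at most $1/M$, assigning the remainder to stopping.

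While the two runs agree, their next-cube distributions differ by $O(N/M)$ in total variation. Percepts or rewards can differ only if $X_t$ is within $\sqrt d/M$ of one of the at most $N$ listed hyperplanes. Every projection of $X_t$ onto a unit vector has conditional density $O(N)$, so this has probability $O(N^2/M)$. A stepwise maximal coupling thus fails with probability $O(N^3/M)$. Take $M$ to be a sufficiently large power of $N$. □

**Proof of Lemma 5.** For each graded partition, integrate the piecewise polynomials of Theorem 2 over the grid cubes. This gives a space of grid vectors of dimension at most $D=O(\log^{2d}N)$. A rational spanning set is computable in polynomial time, by integrating monomials over rational polytopes of fixed dimension.

Gram–Schmidt orthogonalisation and rescaling give a rational orthogonal basis with Euclidean norms in $[1,2]$. A vector in the space with $\ell^1$ norm $1$ has coefficients in $[-1,1]$. Rounding them to a rational mesh of width at most $\eta/(2DM^d)$ changes the vector by at most $\eta$ in $\ell^1$.

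Let $\mathcal B$ contain $b_0$ and all combinations with such rounded coefficients, over all graded partitions. It has $N^{O(D)}$ elements.

The case $t=0$ is trivial. For $t\ge1$, let $\hat q_h$ be the grid vector of $q_h$. Lemma 4 and Theorem 2 give $\sum_h\|\hat p_h-\hat q_h\|_1\le3\eta$ and $\sum_h\|\hat q_h\|_1\le2$. Approximating each nonzero $\hat q_h/\|\hat q_h\|_1$ by an element of $\mathcal B$ adds at most $2\eta$. □

**Proof of Theorem 3.** For a fixed action, the maximisation in step 2 separates over $s'$. The algorithm therefore takes time polynomial in $N$ and $|\mathcal B|$, and its numbers have polynomial bit length. The strategy stores only $t$ and an index into $\mathcal B$, which gives the memory bound.

Every vector in $\mathcal A_t(s)$ is the value vector of a plan, so its entries lie in $[-H,H]$. Since $\Gamma_t(s)$ contains a maximiser for each $b\in\mathcal B$, for every vector $p$ and $w\ge0$ we have
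$$\max_{\alpha\in\Gamma_t(s)}\langle\alpha,p|_s\rangle\ \ge\ \max_{\alpha\in\mathcal A_t(s)}\langle\alpha,p|_s\rangle-2H\big\|(p-wb)|_s\big\|_1. \tag{5}$$

Follow an optimal strategy of the grid model, and let $R_t$ be its reward at time $t$. Let $\pi_h(s)$ be the probability, after $h$, of the local state in $s$. Summing over histories of length $t$, set
$$J_t=\sum_h\sum_s\pi_h(s)\max_{\alpha\in\Gamma_t(s)}\langle\alpha,\hat p_h|_s\rangle .$$

Note that $\sum_s\pi_h(s)\|x|_s\|_1=\|x\|_1$ for every vector $x$. On the right of (5), choose the optimal strategy's action and the best successors in $\Gamma_{t+1}$. Lemma 5 then gives
$$J_t\ge\mathbb E[R_t]+\beta J_{t+1}-10H\eta .$$

Since $J_H=0$, the grid value $J_0$ of the returned strategy is within $10H^2\eta$ of the grid optimum. By Lemma 4, the value of any strategy differs by at most $2H\eta$ between the two models. The total error is at most $14H^2\eta\le\varepsilon$. □

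## Appendix D. Proofs from Section 6

**Proof of Lemma 6.** Let $O$ be the non-convex region. It is polygonally connected, so it contains segments $[a,b]$ and $[b,a']$ with $[a,a']\not\subseteq O$. Otherwise every polygonal path in $O$ could be shortened to a segment. The three points are not collinear, and $[a,a']\not\subseteq O_c$ because $O$ is a component of $O_c$.

Move $a$ and $a'$ slightly further from $b$ along their rays. Let $Z$ be the part of the triangle $aba'$ outside $O_c$. It is a finite union of compact polytopes. It avoids the two sides at $b$ and meets the relative interior of the triangle.

Choose a generic affine function on the plane of the triangle that vanishes at $b$ and is close to $1$ at $a$ and $a'$. It has a unique minimiser $p$ on $Z$, which lies in the relative interior of the triangle. If $v$ is the direction of the level line through $p$, then $p\pm\delta v\in O_c$ for all small $\delta>0$. Since $p\in\operatorname{int}S_E\setminus O_c$, some direction $e$ points from $p$ into a chamber with a label $c'\ne c$.

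Near $p$, the sets $O_c-p$ and $O_{c'}-p$ coincide with open cones. These cones depend only on the face of the arrangement that contains $p$ in its relative interior. We may therefore take $p$, $v$ and $e$ to be rational.

The first cone contains the balls of some radius $2\gamma_0$ about $\pm v$. Scale $e$ so that $|e|\le\gamma_0$. Choose $\gamma\le\gamma_0$ so that the second cone contains the ball of radius $\gamma$ about $e$. For $j\ne0$, the ball of radius $\gamma$ about $e+jv$ then lies in the first cone. Scaling by $\delta$, with $\delta_0$ small enough, proves the lemma. □

**Proof of Theorem 4.** Depth-first evaluation of the grid model of Lemma 4 uses polynomial space.

*Construction.* Take a stochastic satisfiability instance with $n$ variables and $m$ clauses, and number its literals $1,\dots,2n$. With the notation of Lemma 6, put $\delta=\delta_0/(2n+1)$. Let $Q_j$ be the cube of side $w=\gamma\delta/(2d)$ centred at $x_j=p+\delta(e+jv)$. Take $B_0=S_E$ and $\beta=1$. The agent's local states and available actions enforce the following protocol.

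1. The variables are set in order, by an action for the player's variables and by $\delta_A$ for the random ones.
2. Whenever literal $i$ is made false, the agent moves by $-i\delta v$ and then by $i\delta v$. All other displacements are zero.
3. Finally, $\delta_A$ draws a uniform clause. The agent names a literal $j$ in it, and receives reward $1$ if the state lies in $Q_j$.

Any percept other than $c$ leads to a local sink with no rewards. The local state holds only the step number and the current literal or clause, and $H=O(n)$.

Give all actions the same noise level $\sigma$. Let $\mathcal E$ be the event that all partial sums of the noise have norm at most $\gamma\delta/4$. By Kolmogorov's inequality, an inverse polynomial $\sigma$ ensures $\Pr(\mathcal E^c)\le w^d/(16m)$.

*Analysis.* Outside the sink the percept is always $c$. A strategy therefore amounts to a rule for setting variables and naming a literal, based on coins that are independent of the environment. Let $\phi$ be the probability that this rule names a true literal.

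Let $Y$ be $X_0$ plus the total noise up to the final decision. On $\mathcal E\cap\{Y\in Q_j\}$, the state stays within $3\gamma\delta/4$ of $x_j$, or of $x_j-i\delta v$ during the move for literal $i$. By Lemma 6, the run avoids the sink exactly when $j$ is true. Since $X_0$ is uniform, $\Pr(\mathcal E,\,Y\in Q_j)=w^d\Pr(\mathcal E)$.

The strategy's value is thus within $w^d/(16m)$ of $w^d\phi$. The best $\phi$ is either $1$ or at most $1-1/(2m)$, so accuracy $\varepsilon=w^d/(8m)$ distinguishes the two cases. The instance has polynomial size.

*Memory.* Make all variables $y_1,\dots,y_n$ random, and use the clauses $y_i\vee\neg y_i$. An $\varepsilon$-optimal strategy must have $\phi\ge1-1/(4n)$. Its memory just before the clause is revealed determines its answers to all $n$ clauses. With at most $2^{n-1}$ memory states, at least half of the assignments receive some wrong answer, so $\phi\le1-1/(2n)$. Hence more than $n-1=N^{\Omega(1)}$ bits are needed. □

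**Proof of Lemma 7.** Reverse time and put $\vartheta_0=0$. Then
$$G_i(\vartheta)=\int_{I_i}\Pr\big(y+W_s\ge\vartheta_{k+1-s}\text{ for }1\le s\le k+1\big)\,dy,$$
where the Gaussian vector $W$ has inverse covariance of norm at most $4/\sigma_{k+1}^2=2^{O(k)}$. The integrand is the Gaussian measure of a translate of a fixed set. Differentiating the density gives the bound on second derivatives.

Next, $\partial G_i/\partial\vartheta_j(0)=-\pi_jM_{ij}$. Here $\pi_j$ is the density of $Y_j$ at $0$ on paths that were nonnegative earlier. The entry $M_{ij}$ is the probability that the walk from $Y_j=0$ stays nonnegative and ends in $I_i$. Requiring all $j$ reversed increments to be positive gives $\pi_j\ge2^{-j}$.

Each column of $M$ sums to at most $1/2$, since the next increment must be nonnegative. With probability above $0.49$, we have $\xi_{j+1}\in[0.02,99]$. Independently, by Kolmogorov's inequality, all later partial sums stay below $0.01\sigma_{j+1}$ in absolute value with probability above $0.99$. Thus $M_{jj}\ge0.4$, and the other entries of that column sum to at most $0.1$. It follows that $\|Mx\|_1\ge0.3\|x\|_1$ for all $x$. □

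**Proof of Theorem 5.** Take a 3-CNF formula with $m$ clauses. Split it into $k=\lceil\sqrt m\rceil$ groups of at most $k$ clauses. Number the satisfying assignments of group $j$ by a set $Z_j\subseteq\{1,\dots,n\}$, where $n=8^k$. Call values for two groups *compatible* if they agree on shared variables. If some pair of groups has no compatible values, the formula is unsatisfiable, so assume otherwise.

*Protocol.* Choose a rational cube $[0,\ell]\times Q$, with a facet on the wall $x_1=0$, whose interior lies in one chamber of $f$. Any percept other than that chamber's leads to a sink with no rewards. Take $B_0=S_E$, $\beta=1$ and $\delta=2^{-Kk}$, for a constant $K$ chosen below.

1. At step $j\le k$, the agent chooses $z_j\in Z_j$. It moves by $-\delta(z_j-z_{j-1})e_1$ with noise level $\sigma_j$, where $z_0=0$.
2. It then moves by $\delta z_ke_1$ with noise level $\sigma_{k+1}$, and $\delta_A$ draws $(i,j)$ uniformly from $\{1,\dots,k\}^2$.
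3. It names compatible values $(x,x')\in Z_i\times Z_j$.

The local state keeps only the step number and either the latest choice or $(i,j)$. Outside the sink, a strategy amounts to a vector $z$ and an answer for each pair $(i,j)$.

*Reading the choices.* Let $Q'$ be the cube concentric with $Q$ with a third of its side length. Let $\omega$ be its $(d-1)$-dimensional volume, with $\omega=1$ if $d=1$. Put $D_0=[\ell/3,2\ell/3]\times Q'$ and $D_i=I_i\times Q'$. Below, expectations give weight zero to runs that have stopped or entered the sink.

For large $k$, the state moves less than $\ell/10$ in total, except with probability at most $\exp(-2^k)$. For paths ending in $D_i$, only the wall then matters, and survival at step $j$ is the condition $Y_j\ge\delta z_j$ of Lemma 7. Up to doubly exponentially small errors:

- the final state lies in $D_i$ with probability $\omega G_i(\delta z)$;
- the function $\psi_0=3\cdot\mathbf 1_{D_0}/(\omega\ell)$ has expectation $1$ at every step.

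Let $C$ be the inverse Jacobian in Lemma 7, and define
$$\psi_j=\delta^{-1}\sum_iC_{ji}\big(\mathbf 1_{D_i}/\omega-G_i(0)\psi_0\big).$$
By Taylor's theorem, the expectation of $\psi_j$ at the final state differs from $z_j$ by at most $2^{O(k)}\delta$, where the implied constant does not depend on $K$. Choose $K$ so that this error is at most $1/(100k^2n)$.

Replacing the coefficients by rationals accurate to $2^{-O(k)}$ at most doubles this bound. They can be computed in time $2^{O(k)}$: evaluate $G$ by applying Lemma 4 to the one-dimensional walk, and obtain its Jacobian by difference quotients.

*Rewards.* We use the quadratic scoring rule [13]. Choosing $z_j$ earns $-(2/k)z_j^2\psi_0$. The final answer earns
$$2x\psi_i+2x'\psi_j-(x^2+x'^2)\psi_0 .$$
For every strategy, the expected total is within $1/(8k^2)$ of
$$-\mathbb E_{i,j}\big[(x-z_i)^2+(x'-z_j)^2\big].$$
If the formula is satisfiable, this quantity can be made $0$. Otherwise every $z$ has an incompatible pair, and it is at most $-1/k^2$.

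Dividing the rewards by $2^{O(k)}$ puts them in $[-1,1]$, and accuracy $2^{-O(k)}$ distinguishes the two cases. The instance has size $N=2^{O(k)}$. An algorithm running in time $N^{o(\log N)}$ would therefore decide the formula in time $2^{o(k^2)}=2^{o(m)}$. □

**Proof of Proposition 1.** Use the protocol of Theorem 4 with $n\ge2$ and different moves. Let $B_0$ be a cube of side $w=\Theta(n^{-2})$ such that $B_0+[0,4n^2w]e_1$ lies in one chamber. When literal $j$ is made true, the state jumps by $(2n+j)we_1$ with probability $1/n$. In all other cases it stays in place. Naming $j$ earns reward $1$ on $B_0+(2n+j)we_1$.

The percept never changes, and two or more jumps overshoot every reward cube. Naming $j$ thus earns expected reward $n^{-1}(1-1/n)^{n-1}$ if $j$ is true, and $0$ otherwise. The gap between the two cases of stochastic satisfiability is again inverse polynomial. □
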